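# How Far Online Riemannian SPIDER Can Be Improved: Curvature, Convexity and Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

R-SPIDER finds an $\epsilon$-stationary point of an online Riemannian problem with $O(L\sigma\Delta/\epsilon^3)$ oracle calls as $\epsilon\to0$. Here $L$ is the mean-squared smoothness, $\sigma^2$ the gradient variance and $\Delta$ the initial gap. In Euclidean space, convexity lowers the exponent from 3 to 2, up to logarithms. We show that any allowance of negative curvature removes this gain. For geodesically convex objectives with possibly non-convex samples, on Hadamard manifolds of curvature at least $-K<0$, the worst-case complexity for small $\epsilon$ is
$$\Theta\big(\Delta\sigma\min\{L,\sigma\sqrt K\}/\epsilon^3\big).$$
The lower bound holds on a hyperbolic plane, for all randomized algorithms, even when every sample is $L$-smooth and can be reused.

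With curvature unrestricted, we also determine the number of rounds needed when $B$ calls are allowed per round. For $\tau$-gradient dominated objectives, with $\tau L$ and $\Delta/(\tau\epsilon^2)$ above a universal constant, it is
$$\Theta\Big(\tau L\log\frac{\Delta}{\tau\epsilon^2}+\frac1B\Big(\frac{\tau L\sigma}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big)\Big).$$
Strong geodesic convexity does not lower this bound.

## 1 Introduction

We study the online problem
$$\min_{x\in\mathcal M} f(x):=\mathbb E[f(x;\pi)]\tag{1}$$
on a Hadamard manifold $\mathcal M$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$.

Zhou, Yuan and Feng [1] carried the SPIDER estimator [2] over to manifolds, as did the concurrent work [3]. For problem (1), the paper [1] reports three guarantees, none of which involves curvature:

- $O(L\sigma\Delta/\epsilon^3)$ oracle calls for general objectives;
- a linear speedup for mini-batches of size up to $O(\sigma/\epsilon)$;
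- $O(\tau L\sigma/\epsilon)$ calls for $\tau$-gradient dominated objectives.

In Euclidean space the first rate is optimal for non-convex objectives in dimension polynomial in $1/\epsilon$ [4]. High-dimensional non-convex constructions also give lower bounds under gradient domination [5, 6] and for parallel algorithms [7]. Convex objectives are much easier. Recursive regularization [8] leads to $\widetilde O(\sqrt{L\Delta}/\epsilon+\sigma^2/\epsilon^2)$ calls [9]. One might therefore expect the guarantees of [1] to be far from optimal for geodesically convex (g-convex) objectives.

Negative curvature is known to obstruct g-convex optimization in other ways. Hamilton and Moitra [10] ruled out acceleration on the hyperbolic plane when the oracle's answers are perturbed. Criscitiello and Boumal [11, 12] treated exact oracles and deterministic algorithms. The deterministic Lipschitz problem on hyperbolic space has recently been settled [13, 14]. These results concern sequential algorithms and measure function value or distance. They do not cover smooth samples that can be evaluated at several points, which is what variance reduction exploits.

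In this paper we prove lower bounds in that model and match them. Table 1 summarizes the results.

**Table 1.** Online complexity for small $\epsilon$. Precise conditions are in Section 3.

| Objective and resource | Stated in [1] | This work |
|---|---|---|
| g-convex, curvature $\ge-K$, calls | $O\big(\frac{L\sigma\Delta}{\epsilon^3}\big)$ | $\Theta\big(\frac{\sigma\Delta}{\epsilon^3}\min\{L,\sigma\sqrt K\}\big)$ |
| g-convex or general, any curvature, rounds | linear speedup for $B=O(\sigma/\epsilon)$ | $\Theta\big(\frac{L\Delta}{\epsilon^2}(1+\frac{\sigma}{B\epsilon})\big)$ |
| strongly g-convex or gradient dominated, any curvature, rounds | $O\big(\frac{\tau L\sigma}{\epsilon}\big)$ for $B=1$ | $\Theta\big(\tau L\log\frac{\Delta}{\tau\epsilon^2}+\frac{\tau L\sigma}{B\epsilon}+\frac{\sigma^2}{B\epsilon^2}\big)$ |

For g-convex objectives there is a threshold at $K=L^2/\sigma^2$. Above it, R-SPIDER is optimal already in dimension two. Below it, the bound can be multiplied by $\sigma\sqrt K/L$, and by no smaller order.

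For mini-batching, the range of linear speedup found in [1] is the largest possible for a curvature-free guarantee. The obstruction is a noiseless g-convex function in dimension $O(\log 2B)$.

For gradient dominated objectives, the term $\tau L\sigma/\epsilon$ is necessary even for strongly g-convex functions. The other two terms are necessary as well, so they must be added to the bound stated in [1, Theorem 4].

## 2 Preliminaries

A Hadamard manifold is complete, simply connected and of nonpositive sectional curvature. We write $\mathrm d$ for distance, $\mathrm{Exp}$ for the exponential map, and $\mathrm P_y^x$ for parallel transport along the geodesic from $y$ to $x$. A function is g-convex if it is convex along geodesics. A $C^2$ function is $\mu$-strongly g-convex if $\nabla^2f\succeq\mu I$.

Throughout, $\mathbb E\nabla f(x;\pi)=\nabla f(x)$, and a point $x_0$ with $f(x_0)-\inf f\le\Delta$ is given. The letters $c,C$ denote positive universal constants. All results are under the two assumptions of [1].

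**Assumption 1 (Mean-squared smoothness).** $\mathbb E\|\nabla f(x;\pi)-\mathrm P_y^x\nabla f(y;\pi)\|^2\le L^2\mathrm d(x,y)^2$ for all $x,y$.

**Assumption 2 (Bounded variance).** $\mathbb E\|\nabla f(x;\pi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Our hard instances satisfy both inequalities for every $\pi$, without the expectation.

**Definition 1 (Gradient domination).** The function $f$ is $\tau$-gradient dominated if $f-\inf f\le\tau\|\nabla f\|^2$. This holds when $f$ is $\frac1{2\tau}$-strongly g-convex.

**Definition 2 (Calls and rounds).** Let $\pi_1,\pi_2,\dots$ be independent samples. A call $(i,x)$ returns $f(x;\pi_i)$ and $\nabla f(x;\pi_i)$, and indices may be reused. A round consists of at most $B$ calls chosen from the answers of earlier rounds. An algorithm may be randomized and knows the manifold and all parameters. It *solves* an instance if its output satisfies $\|\nabla f\|\le\epsilon$ with probability at least $2/3$.

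The *complexity* of a class is the least budget such that, on each manifold of the class, some algorithm solves every instance within that budget. By Markov's inequality, our lower bounds also apply to the criterion $\mathbb E\|\nabla f\|\le\epsilon/3$.

We often use the following scaling rule.

> **(S)** Divide the metric by $k^2$ and multiply all functions by $A$. Then curvatures are multiplied by $k^2$, gaps by $A$, gradient norms by $Ak$, and Hessian bounds by $Ak^2$.

## 3 Limits of Online Riemannian Optimization

We first build the hard functions. We then treat g-convex objectives, and finally gradient dominated ones.

### 3.1 Construction

Let $\mathbb H^{d+1}=\{(u,v):u\in\mathbb R^d,\ v>0\}$, with metric $(|du|^2+dv^2)/v^2$ and base point $o=(0,1)$. The key lemma turns any nearly quadratic positive function on $\mathbb R^d$ into a g-convex function.

**Lemma 1 (Convex lift).** *Let $h:\mathbb R^d\to(0,\infty)$ be smooth, with Euclidean Hessian satisfying $\|\nabla^2h-2I\|\le1/3$. Then*
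$$b(u,v)=2\log\big(v^2+h(u)\big)-3\log v$$
*satisfies $\|\nabla b\|\le4$ and $0\preceq\nabla^2b\preceq6I$ on $\mathbb H^{d+1}$.*

*Proof.* The Schur complement of the Hessian has a closed form. See Appendix A. ∎

We apply the lemma to functions indexed by a tree. Let $V\subset\mathbb R^d$ be a finite set of unit vectors at mutual distance at least 1. For $d=1$ take $V=\{\pm1\}$. Nodes are words over $V$. We write $w\preceq w'$ if $w$ is a prefix of $w'$, and $w_{\le j}$ for the prefix of length $j$.

Fix a smooth radial cutoff $\chi$ that equals 1 on $\{|u|\le1/2\}$ and is supported in $\{|u|<1\}$, with the same profile for every $d$. For $z\in V$ set
$$p_z(u)=\chi(u)\big(\alpha^2\theta^2-2\alpha\langle z,u\rangle\big),\qquad\theta=\alpha/4.$$
The universal constant $\alpha\in(0,1/4]$ is chosen so that $\|\nabla^2p_z\|\le1/3$. Put $\ell_j=\theta^j$ and $\Lambda=\log(1/\theta)>1$.

Start from $\xi_\emptyset=0$ and $h_\emptyset(u)=|u|^2+\alpha^2$. For $w$ of length $j$, define
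$$\xi_{wz}=\xi_w+\alpha\ell_jz,\qquad h_{wz}(u)=h_w(u)+\ell_j^2\,p_z\big((u-\xi_w)/\ell_j\big).$$
Let $U_w$ be the closed ball with center $\xi_w$ and radius $\ell_j$. The balls $U_{wz}$, $z\in V$, are disjoint and lie in $\{|u-\xi_w|<\ell_j/2\}$.

Let $b_w$ be the lift of $h_w$, and let $e_{wz}=b_{wz}-b_w$. By construction,
$$e_{wz}\text{ vanishes near }(u,v)\text{ unless }u\in U_w.\tag{2}$$

**Lemma 2.** *Let $w$ have length $j$.*

1. *Lemma 1 applies to $h_w$.*
2. *$0\le b_w(o)\le1$ and $-(j+1)\Lambda\le\min b_w\le-j\Lambda$.*
3. *$\|\nabla b_w(u,v)\|>1/2$ whenever $u\notin U_w$.*
4. *If $d=1$, then $\sum_{w'\ne\emptyset}\big(\|\nabla e_{w'}\|+\|\nabla^2e_{w'}\|\big)\le C$ at every point.*

*Proof.* See Appendix A. ∎

A point with small gradient thus identifies the whole word, while the gap grows only linearly in the word's length.

To hide a binary word $\omega$, let a sample be a family $\pi=(s_w)$ of independent signs, indexed by the nonempty words no longer than $\omega$. Let $\mathbb Es_w=\delta$ if $w\preceq\omega$, and $\mathbb Es_w=0$ otherwise. Define
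$$b(x;\pi)=b_\emptyset(x)+\frac1\delta\sum_ws_we_w(x).\tag{3}$$
The mean telescopes to $b_\omega$. By Lemmas 1 and 2, there is a universal $C_1$ such that, for every $\pi$ and $\delta\in(0,1)$,
$$\|\nabla b(\cdot;\pi)\|,\quad\|\nabla b(\cdot;\pi)-\nabla b_\omega\|,\quad\|\nabla^2b(\cdot;\pi)\|\ \le\ C_1/\delta.\tag{4}$$
Peng, Tang and Jia [6] used weakly biased signs to obtain individually smooth components in non-convex Euclidean finite sums. Here such signs are placed on every branch of a tree, which Lemma 2(4) permits in dimension two.

### 3.2 Computational complexity analysis

**Oracle calls.** We begin with the lower bound.

**Theorem 1.** *Let $K,\sigma>0$, $k=\min\{\sqrt K,L/\sigma\}$ and $\epsilon\le c\min\{\sigma,\Delta k\}$. On the hyperbolic plane of curvature $-k^2$, any algorithm that solves all instances with g-convex $f$ needs at least $c\Delta\sigma^2k/\epsilon^3$ calls.*

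*Proof.* There are $\Theta(\Delta k/\epsilon)$ hidden symbols, and each costs $\Omega(\sigma^2/\epsilon^2)$ calls. See Appendix B.2. ∎

The manifold in Theorem 1 does not depend on $\epsilon$.

To match the bound when $K<L^2/\sigma^2$, we adapt recursive regularization [8, 9]. Squared distances have unbounded Hessians on hyperbolic space, so we use
$$\psi_{D,y}(x)=\sqrt{D^2+\mathrm d(x,y)^2}$$
both as the regularizer and as the potential in the analysis.

**Algorithm 1.** *Input:* $x_0$, $\Delta$, $\epsilon$ and a failure probability $q\in(0,1)$.

1. Set $F_{-1}=f$ and $T=\lceil\log_2(16(L+\epsilon\sqrt K)\Delta/\epsilon^2)\rceil$.
2. For $t=0,\dots,T-1$:
   - Set $\Delta_t=2^{-t}\Delta$, $\ \epsilon_t=\frac{\epsilon}{4(t+1)^2}$, $\ q_t=\frac q{2(t+1)^2}$ and $D_t=\Delta_t/\epsilon_t$.
   - Set $F_t=F_{t-1}+\epsilon_t\psi_{D_t,x_t}$, $\ H_t=1/D_t+\sqrt K$ and $L_t=L+\sum_{s\le t}\epsilon_sH_s$.
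   - Set $\eta_t=\min\{\frac1{L_t},\frac{q_t\epsilon_t}{22H_t\sigma^2}\}$ and $n_t=\lceil\frac{66D_t}{\eta_tq_t\epsilon_t}\rceil$.
   - From $z_0=x_t$, take $n_t$ steps $z_{j+1}=\mathrm{Exp}_{z_j}(-\eta_tg_j)$, where $g_j=\nabla f(z_j;\pi)+\nabla(F_t-f)(z_j)$ uses a fresh sample.
   - Draw $x_{t+1}$ uniformly from $z_0,\dots,z_{n_t-1}$.
3. *Output:* $x_T$.

**Theorem 2.** *Let $\mathcal M$ be a Hadamard manifold of curvature at least $-K$, let $f$ be g-convex, and let $\epsilon^2\le L\Delta$. With probability at least $1-q$, Algorithm 1 returns a point with $\|\nabla f\|\le\epsilon$. Its number of calls is at most*
$$\frac C{q^2}\left(\frac{\Delta\sigma^2\sqrt K}{\epsilon^3}+\frac{(L+\epsilon\sqrt K)\Delta}{\epsilon^2}+\frac{\sigma^2T^9}{\epsilon^2}\right).$$

*Proof.* Each stage halves the regularized gap. See Appendix B.3. ∎

**Corollary 1.** *Fix $L,\sigma,\Delta,K>0$ and let $\epsilon$ be sufficiently small in terms of them. With universal implied constants, the call complexity for g-convex objectives is*

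1. *$\Theta(\Delta\sigma\min\{L,\sigma\sqrt K\}/\epsilon^3)$ over Hadamard manifolds of curvature at least $-K$;*
2. *$\Theta(\Delta\min\{\sigma^2\sqrt K,\,L^2/\sqrt K\}/\epsilon^3)$ on the hyperbolic plane of curvature exactly $-K$.*

*Proof.* See Appendix B.5. ∎

On the plane, the complexity first rises and then falls as $K$ grows. Its peak, at $K\asymp L^2/\sigma^2$, is the R-SPIDER bound. It falls because Assumption 1 itself limits the variance on a strongly curved plane.

**Mini-batch speedup.** We next allow $B$ calls per round.

**Theorem 3.** *Let $B\ge1$ and $L\Delta\ge C\epsilon^2$. On a hyperbolic space of dimension $O(\log2B)$ and curvature $-(L/(12\epsilon))^2$, solving all g-convex instances takes at least $cL\Delta/\epsilon^2$ rounds, even when $\sigma=0$.*

*Proof.* We use a tree with $2B$ children per node. See Appendix B.2. ∎

**Corollary 2.** *Let $B\ge1$, $\sigma\ge0$ and $L\Delta\ge C\epsilon^2$. Over all Hadamard manifolds, the round complexity is*
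$$\Theta\left(\frac{L\Delta}{\epsilon^2}+\frac1B\Big(\frac{L\sigma\Delta}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)\right),$$
*both for general and for g-convex objectives.*

*Proof.* See Appendix B.5. ∎

For $\epsilon\le\min\{\sigma,L\Delta/\sigma\}$, the speedup is therefore linear up to $B\asymp\sigma/\epsilon$. Larger batches gain at most a constant factor, even if their calls are spread over different points.

### 3.3 On gradient dominated functions

Hyperbolic space carries no function that is both globally smooth and strongly g-convex [10, 12]. We therefore keep a hyperbolic ball and modify the metric outside it, so that all assumptions hold globally.

**Theorem 4.** *Suppose $\tau L\ge C$ and $\Delta\ge C\tau\epsilon^2$.*

**(1)** *For all $B\ge1$ and $\sigma\ge0$, the round complexity of $\tau$-gradient dominated objectives over all Hadamard manifolds is*
$$\Theta\left(\tau L\log\frac\Delta{\tau\epsilon^2}+\frac1B\Big(\frac{\tau L\sigma}\epsilon+\frac{\sigma^2}{\epsilon^2}\Big)\right).$$
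*The lower bound holds for $\frac1{2\tau}$-strongly g-convex objectives in dimension $O(\log(2B)\log\frac\Delta{\tau\epsilon^2})$.*

**(2)** *Restrict to curvature at least $-K$, and let $\epsilon\le c\sigma$. Then $\frac1{2\tau}$-strongly g-convex objectives in dimension at most two require*
$$\Omega\big(\tau\sigma\min\{L,\sigma\sqrt K\}/\epsilon+\sigma^2/\epsilon^2\big)$$
*calls. In any dimension, objectives that are g-convex and $\tau$-gradient dominated can be solved with*
$$O\big(\tau\sigma\min\{L,\sigma\sqrt K\}/\epsilon\big)+\widetilde O\big(\sigma^2/\epsilon^2+\tau L\big)$$
*calls. Here $\widetilde O$ hides powers of the logarithms of $\tau L$, $\sigma/\epsilon$ and $\Delta/(\tau\epsilon^2)$.*

*Proof.* See Appendix C. ∎

The upper bound in part (1) is restarted R-SPIDER with every call counted. The count in [1] does not round batch sizes or the number of large batches up to integers, which is why two terms are absent there. The necessity of $\sigma^2/\epsilon^2$ is classical. The new content of part (1) is that the other two terms persist under strong g-convexity, for every batch size.

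## 4 Conclusions

Once all calls are counted, the curvature-free online guarantees of R-SPIDER are optimal in both calls and rounds, and geodesic convexity of the objective does not improve them. Under a curvature bound, convexity replaces $L$ by $\min\{L,\sigma\sqrt K\}$ in the $\epsilon^{-3}$ term.

Two restrictions remain. The samples in (3) need not be g-convex, so we make no claim about problems in which every sample is. Also, the $B$-independent lower bounds use curvature that depends on $\epsilon$, so we do not determine the round complexity at fixed curvature.

## A Proofs of the Results in Section 3.1

In the orthonormal frame $(v\partial_u,v\partial_v)$, a function $F$ on $\mathbb H^{d+1}$ has gradient $(vF_u,vF_v)$ and Hessian
$$\begin{pmatrix}v^2F_{uu}-vF_vI&v^2F_{uv}+vF_u\\(v^2F_{uv}+vF_u)^\top&v^2F_{vv}+vF_v\end{pmatrix}.\tag{5}$$

**Proof of Lemma 1.** Put $a=v^2/(v^2+h)\in(0,1)$ and $\beta=v\nabla h/(v^2+h)$. Then $\beta\beta^\top=a(1-a)\nabla h\nabla h^\top/h$, and (5) gives
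$$\nabla b=(2\beta,\,4a-3),\qquad\nabla^2b=\begin{pmatrix}3I+2a(\nabla^2h-2I)-2\beta\beta^\top&2(1-2a)\beta\\2(1-2a)\beta^\top&8a(1-a)\end{pmatrix}.$$
Since $h>0$ and $\nabla^2h\preceq\frac73I$, we have $|\nabla h|^2\le\frac{14}3h$. Hence $\|\nabla b\|^2\le\frac{14}3+9<16$.

Using $4a(1-a)+(1-2a)^2=1$, the Schur complement of the lower right entry is
$$3I+2a(\nabla^2h-2I)-\frac{\nabla h\nabla h^\top}{2h}\succeq\Big(3-\frac23-\frac73\Big)I=0.$$
So $\nabla^2b\succeq0$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Here that sum is at most $\frac{11}3+2<6$. ∎

**Proof of Lemma 2.** (1) We show by induction that $\|\nabla^2h_w-2I\|\le1/3$ everywhere and that
$$h_w(u)=|u-\xi_w|^2+\alpha^2\ell_j^2\quad\text{on }U_w.\tag{6}$$
Both hold at the root. Outside $U_w$ we have $h_{wz}=h_w$. On $U_w$ the Hessian of $h_{wz}$ is $2I+\nabla^2p_z$. Where the cutoff equals 1, which includes $U_{wz}$, completing the square gives (6) for $wz$.

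It follows that, with $s=|u-\xi_w|$,
$$\tfrac56s^2\le h_w(u)-\alpha^2\ell_j^2\le\tfrac76s^2,\qquad|\nabla h_w(u)|\ge\tfrac53s.\tag{7}$$
In particular $h_w>0$.

(2) Since $|\xi_w|\le2\alpha$, we get $0\le b_w(o)\le2h_w(0)\le12\alpha^2\le1$. For fixed $u$, the minimum over $v$ is attained at $v^2=3h_w(u)$, and
$$\min_vb_w(u,v)=\tfrac12\log h_w(u)+c_0,\qquad c_0=\log(16/3^{3/2})\in(1,\log4).\tag{8}$$
Thus $\min b_w=-j\Lambda+\log(\alpha e^{c_0})$, where $\theta\le\alpha e^{c_0}\le1$.

(3) If $s>\ell_j$, then (7) gives $h_w\le\frac54s^2$, so $|\nabla h_w|^2/h_w>2$. Suppose $\|\nabla b_w\|\le1/2$. Then $a\in[\frac58,\frac78]$, so $|2\beta|^2\ge4\cdot\frac7{64}\cdot2>\frac14$, a contradiction.

(4) Let $w$ have length $j$. Apply the isometry $(u,v)\mapsto((u-\xi_w)/\ell_j,\,v/\ell_j)$. By (6), in the new coordinates
$$e_{wz}=2\log\frac{v^2+u^2+\alpha^2+p_z(u)}{v^2+u^2+\alpha^2},$$
which does not depend on $w$. The numerator is at least $v^2+\alpha^2\theta^2$.

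This function is smooth on $[-1,1]\times[0,1]$. By (5), its Riemannian gradient and Hessian are $O(v)$ for $v\le1$.

For $v\ge1$ it equals $2p_z(u)v^{-2}+v^{-4}S(u,v^{-2})$, with $S$ smooth on $[-1,1]\times[0,1]$. By (5), the gradient is $O(1/v)$ and the Hessian is $O(1/v+|p_z''(u)|)$. Moreover $p_z''=0$ for $|u|<1/2$.

In the original coordinates we obtain
$$\|\nabla e_{wz}\|+\|\nabla^2e_{wz}\|\le C\,\mathbb 1_{\{u\in U_w\}}\min\Big\{\frac v{\ell_j},\frac{\ell_j}v\Big\}+C\,\mathbb 1_{\{\ell_j/2\le|u-\xi_w|\le\ell_j\}}.$$
At each depth at most one ball contains $u$, so the first terms sum geometrically. The shells in the second terms are pairwise disjoint over all $w$. ∎

## B Proofs of the Results in Section 3.2

### B.1 Three search problems

**Lemma 3 (Noisy search).** *Let $n\ge N\ge12$ and $0<\delta\le1/6$. Let $\omega$ be uniform in $\{\pm1\}^n$, and let $(s_{i,w})_w$, $i\ge1$, be independent samples as in (3). A query $(i,y)$, with $y\in\{\pm1\}^n$, reveals $s_{i,w}$ for every $w$ whose parent is a prefix of $y$. An algorithm that makes at most $Q$ queries and finds $\omega_{\le N}$ with probability at least $2/3$ has $Q\ge N/(864\delta^2)$.*

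*Proof.* Let $m=\lfloor1/(36\delta^2)\rfloor\ge1/(72\delta^2)$. Append $m$ queries at a word extending the output.

For $0\le j<N$, take the first $m$ queries whose word extends $\omega_{\le j}$, or all of them if there are fewer. Let $M_j$ be their number. Let $X_j$ count those among them that do not extend $\omega_{\le j+1}$. A query leaves the true path at no more than one depth, so
$$Q+m\ge\sum_{j<N}X_j.$$
The appended queries ensure $\mathbb EM_j\ge2m/3$.

Condition on $\omega_{\le j}=p$. Stop the transcript, which includes the random seed, after the $m$-th query extending $p$, or at the end if there is none. Let $\mathbb P$ be the joint law of $\omega$ and this transcript. Let $\mathbb P_0$ be the corresponding law when the signs at all strict descendants of $p$ are fair.

Under $\mathbb P_0$ the transcript is independent of the remaining symbols of $\omega$. Therefore $\mathbb E_0[X_j-M_j/2]=0$.

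The two laws differ only in the signs at the nodes $\omega_{\le j+1+l}$, $l\ge0$. Only queries extending $p$ can reveal these signs. Under $\mathbb P_0$, given the transcript, each such query reveals a sign at $\omega_{\le j+1+l}$ with probability at most $2^{-l}$. So at most $2m$ of these signs are revealed in expectation.

The first exposure of such a sign contributes $-\frac12\log(1-\delta^2)\le\delta^2$ to the relative entropy. Later exposures contribute nothing. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le2m\delta^2$, and Pinsker's inequality bounds the total variation distance by $1/6$.

The variable $X_j-M_j/2$ lies in an interval of length $m$. Averaging over $p$ gives $\mathbb EX_j\ge m/3-m/6$. Hence $Q\ge m(N/6-1)\ge mN/12$. ∎

The next lemma is a progress argument of the kind introduced by Nemirovski [15].

**Lemma 4 (Parallel search).** *Let $|V|=2B$ and let $\omega$ be uniform in $V^N$. A query $y\in V^N$ reveals $\omega$ up to and including its first disagreement with $y$, or all of $\omega$ if $y=\omega$. Finding $\omega$ with probability at least $2/3$ takes at least $N/3-1$ rounds of $B$ queries.*

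*Proof.* Fix the seed, and let $J_t$ be the length of the longest prefix revealed in $t$ rounds. The event $J_t=j$, and the transcript on that event, depend only on $\omega_{\le j}$. So the remaining symbols are conditionally uniform.

For $l\ge1$, the event $J_{t+1}-J_t\ge1+l$ requires some query to guess $l$ further symbols. This has probability at most $B(2B)^{-l}\le2^{-l}$. Thus $\mathbb E[J_{t+1}-J_t]\le2$.

Treat the output after $R$ rounds as one more query. Then $2N/3\le\mathbb EJ_{R+1}\le2(R+1)$. ∎

**Lemma 5 (Classical two-point bound).** *Let $0<\mu\le L$, $\epsilon\le\sigma/8$ and $\Delta\ge2\epsilon^2/\mu$. Solving all $\mu$-strongly convex instances on $\mathbb R$ takes at least $c\sigma^2/\epsilon^2$ calls.*

*Proof.* Take $x_0=0$ and $f(x;\pi)=\frac\mu2(x-\frac{\sigma}{2\mu}\pi)^2$, where $\pi$ is a sign of mean $\pm\delta$ and $\delta=4\epsilon/\sigma$. The assumptions hold, and $f'(x)=\mu x\mp2\epsilon$. The two instances have disjoint solution sets. The relative entropy between their sample laws is at most $3\delta^2$, so Pinsker's inequality forces $\Omega(\delta^{-2})$ samples. ∎

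### B.2 Proofs of Theorems 1 and 3

Given $x=(u,v)$ and a depth $n$, the words $w$ of length at most $n$ with $u\in U_w$ form a chain, possibly empty. Extend this chain by a fixed rule to a word $y_n(x)\in V^n$.

**Theorem 1.** Use (3) with a uniform word $\omega$ of length $N$, where
$$N=\lfloor\Delta k/(6\Lambda\epsilon)\rfloor,\qquad\delta=2C_1\epsilon/\sigma.$$
The hypothesis gives $N\ge12$ and $\delta\le1/6$. Apply (S) with the given $k$ and $A=2\epsilon/k$, and take $x_0=o$.

The objective is g-convex by Lemma 1. By (4), every sample has gradient error at most $\sigma$ and Hessian norm at most $k\sigma\le L$. By Lemma 2(2), the gap is at most $3N\Lambda A\le\Delta$.

By (2), the query $(i,y_N(x))$ of Lemma 3 determines the answer to the call $(i,x)$. By Lemma 2(3), an $\epsilon$-stationary point $x$ has $y_N(x)=\omega$. Lemma 3 now gives $Q\ge N/(864\delta^2)\ge c\Delta\sigma^2k/\epsilon^3$. ∎

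**Theorem 3.** Let $d=\lceil16\log(2B)\rceil$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}$. A union bound gives an admissible set $V$ of size $2B$.

Use the noiseless objective $b_\omega$ with $\omega$ uniform in $V^N$. Apply (S) with $k=L/(12\epsilon)$ and $A=2\epsilon/k$, and let $N=\lfloor\Delta k/(6\Lambda\epsilon)\rfloor$. The objective is g-convex and $L$-smooth, and its gap is at most $\Delta$.

If $y_N(x)$ first disagrees with $\omega$ at position $j$, then $u\notin U_{\omega_{\le j}}$. By (2), $b_\omega=b_{\omega_{\le j}}$ near $x$. So one query of Lemma 4 simulates one call. An $\epsilon$-stationary point again identifies $\omega$, and at least $N/3-1\ge cL\Delta/\epsilon^2$ rounds are needed. ∎

### B.3 Proof of Theorem 2

The function $\psi_{D,y}$ is smooth and 1-Lipschitz. It is g-convex, being an increasing convex function of the distance to $y$. Hessian comparison [18] gives $\nabla^2\frac12\mathrm d(\cdot,y)^2\preceq(1+\sqrt K\,\mathrm d(\cdot,y))I$. Hence
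$$0\preceq\nabla^2\psi_{D,y}\preceq(1/D+\sqrt K)I.$$
So $F_t$ is g-convex and $L_t$-smooth, and $\|\nabla F_t-\nabla f\|\le\sum_s\epsilon_s\le\epsilon/2$.

*One stage.* Condition on the past, and suppose that $F_{t-1}(x_t)-\inf F_{t-1}\le\Delta_t$. We show that the same statement holds for $t+1$ with probability at least $1-q_t$. We drop the index $t$ from $D,H,\eta,n$.

The function $F_t$ is coercive, so it has a minimizer $x^*$. Let $E=F_t-F_t(x^*)$. The new regularizer is smallest at $x_t$, where it equals $\epsilon_tD=\Delta_t$. Therefore
$$E(x_t)\le\Delta_t,\qquad E(x)\ge\epsilon_t\big(\mathrm d(x,x_t)-2D\big).$$
In particular $\mathrm d(x^*,x_t)\le2D$. For $\Psi=\psi_{D,x^*}$ this gives
$$\Psi(x_t)-\min\Psi\le2D,\qquad\Psi\le5D+E/\epsilon_t.\tag{9}$$

Since $\eta\le1/L_t$, smoothness and Assumption 2 give
$$\mathbb EF_t(z_{j+1})\le\mathbb EF_t(z_j)-\tfrac\eta2\mathbb E\|\nabla F_t(z_j)\|^2+\tfrac\eta2\sigma^2.$$
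Summing over $j$ yields
$$\frac1n\sum_{j<n}\mathbb E\|g_j\|^2\le\frac{2\Delta_t}{\eta n}+2\sigma^2.$$

We have $\nabla\Psi(x)=-\mathrm{Exp}_x^{-1}(x^*)/\Psi(x)$, so g-convexity gives $\langle\nabla F_t,\nabla\Psi\rangle\ge E/\Psi$. Thus
$$\mathbb E\Psi(z_{j+1})\le\mathbb E\Psi(z_j)-\eta\,\mathbb E\frac{E(z_j)}{\Psi(z_j)}+\frac{H\eta^2}2\mathbb E\|g_j\|^2.$$
Sum again, and use $H\Delta_t=\epsilon_tHD\le L_tD\le D/\eta$. This gives
$$\mathbb E\frac{E(x_{t+1})}{\Psi(x_{t+1})}\le\frac{2D}{\eta n}+\frac{H\Delta_t}n+H\eta\sigma^2\le\frac{3D}{\eta n}+H\eta\sigma^2\le\frac{q_t\epsilon_t}{11}.$$
By (9), $E>\Delta_t/2$ implies $E/\Psi>\epsilon_t/11$. Markov's inequality proves the claim.

*Accuracy.* All stages succeed with probability at least $1-\sum_tq_t\ge1-q$. Put $\bar L=L+\epsilon\sqrt K$ and $\Delta_T=2^{-T}\Delta$. The choice of $T$ gives $\frac{\epsilon^2}{32\bar L}\le\Delta_T\le\frac{\epsilon^2}{16\bar L}$, and
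$$L_{T-1}\le\bar L+\sum_{s<T}\frac{\epsilon_s^2}{\Delta_s}\le\bar L+\frac{\epsilon^2}{16\Delta_T}\le3\bar L.$$
On success,
$$\|\nabla F_{T-1}(x_T)\|^2\le2L_{T-1}\Delta_T\le2\bar L\Delta_T+\epsilon^2/8\le\epsilon^2/4.$$
Hence $\|\nabla f(x_T)\|\le\epsilon$.

*Cost.* Substituting the parameters gives
$$n_t\le1+\frac C{q^2}\left(\frac{(t+1)^6}{2^t}\frac{\bar L\Delta}{\epsilon^2}+(t+1)^8\frac{\sigma^2}{\epsilon^2}+\frac{(t+1)^{10}}{2^t}\frac{\Delta\sigma^2\sqrt K}{\epsilon^3}\right).$$
Summing over $t<T$ completes the proof. ∎

### B.4 The curvature-free upper bound

The next lemma is the known analysis of R-SPIDER [1, 3], in the constant-step form of [16, 17]. We include it to count calls and rounds in full. It does not use convexity.

**Lemma 6.** *For $\nu>0$ and an integer $n\ge1$, let $p=\max\{1,\lceil\sigma/\nu\rceil\}$. In $O(n+(np+p^2)/B)$ rounds one can find $\tilde x$ with*
$$\mathbb E\|\nabla f(\tilde x)\|^2\le4L(f(x_0)-\inf f)/n+\nu^2.$$

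*Proof.* Iterate $x_{j+1}=\mathrm{Exp}_{x_j}(-g_j/(2L))$. If $p$ divides $j$, let $g_j$ be the average of $p^2$ fresh sample gradients. Otherwise let $f_S$ be the average of $p$ fresh samples, and set
$$g_j=\nabla f_S(x_j)-\mathrm P_{x_{j-1}}^{x_j}\big(\nabla f_S(x_{j-1})-g_{j-1}\big).$$
Running $n$ steps takes the stated number of rounds.

Let $a_j=\mathbb E\|g_j-\nabla f(x_j)\|^2$. At multiples of $p$ we have $a_j\le\nu^2$. At other steps the new error is conditionally centered and transport is an isometry, so Assumption 1 gives $a_j\le a_{j-1}+\mathbb E\|g_{j-1}\|^2/(4p)$. Hence
$$\sum_{j<n}a_j\le n\nu^2+\frac14\sum_{j<n}\mathbb E\|g_j\|^2.$$
Smoothness gives
$$4L\,\mathbb E[f(x_j)-f(x_{j+1})]\ge\mathbb E\|\nabla f(x_j)\|^2+\tfrac12\mathbb E\|g_j\|^2-a_j.$$
Sum over $j<n$ and choose $\tilde x$ uniformly from $x_0,\dots,x_{n-1}$. ∎

### B.5 Proofs of Corollaries 1 and 2

**Corollary 2.** For the upper bound, apply Lemma 6 with $\nu=\epsilon/3$ and $n=\lceil36L\Delta/\epsilon^2\rceil$, followed by Markov's inequality.

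For the lower bound it suffices to treat each term separately. Theorem 3 gives the first term, which dominates if $\epsilon>c\sigma$. Otherwise, Lemma 5 with $\mu=L$ gives $c\sigma^2/\epsilon^2$ calls. Theorem 1 with $K=L^2/\sigma^2$ gives $cL\sigma\Delta/\epsilon^3$ calls, unless $\epsilon>cL\Delta/\sigma$. In that case this term is $O(\sigma^2/\epsilon^2)$. Finally, $R$ rounds contain at most $BR$ calls. ∎

**Corollary 1.** Part (1) follows from Theorem 1, Theorem 2 with $q=1/3$, and Corollary 2 with $B=1$. All other terms in the upper bounds are $o(\epsilon^{-3})$.

For part (2), the lower bound is Theorem 1 with $\sigma$ replaced by $\min\{\sigma,L/\sqrt K\}$.

For the upper bound, take an equilateral geodesic triangle of side $1/\sqrt K$ with a vertex at $x$. By Gauss–Bonnet, transport around it is a rotation by a universal angle $\vartheta\in(0,\pi)$. Apply Assumption 1 to the three sides and use the triangle inequality in mean square:
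$$2\sin(\vartheta/2)\,\big(\mathbb E\|\nabla f(x;\pi)\|^2\big)^{1/2}\le3L/\sqrt K.$$
So Theorem 2 applies with $\sigma$ replaced by $\min\{\sigma,CL/\sqrt K\}$. ∎

## C Proofs of the Results in Section 3.3

### C.1 A strongly convex block

Let $N\ge1$, $r=16\Lambda N$ and $R_0=C_0r$, where $C_0\ge1$ is a universal constant fixed below. Let $\mathcal N$ be $\mathbb R^{d+1}$ with the polar metric $d\rho^2+\varphi(\rho)^2g_{S^d}$. Here
$$\varphi(0)=0,\qquad\varphi'(0)=1,\qquad\varphi''=\kappa\varphi,$$
and $\kappa(\rho)\in[0,1]$ is smooth, equal to 1 for $\rho\le3R_0$, and zero for $\rho\ge R_1:=3R_0+1$.

We use the standard formulas for rotationally symmetric metrics [18]. All sectional curvatures lie between $-\varphi''/\varphi$ and $(1-\varphi'^2)/\varphi^2$. Since $1\le\varphi'^2\le1+\varphi^2$, they lie in $[-1,0]$, so $\mathcal N$ is a Hadamard manifold. We identify $\{\rho<3R_0\}$ with the ball of that radius about $o$ in $\mathbb H^{d+1}$. Outside this ball, $y_n(x)$ denotes a fixed word.

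The Hessian of $\Phi=\rho^2/2$ has eigenvalues $1$ and $\rho\varphi'/\varphi$. The latter is at least 1 because $\varphi$ is convex. For $\rho\le R_1$ we use $\varphi'/\varphi\le1+1/\rho$. For $\rho\ge R_1$, the function $\varphi$ is affine, so $\varphi/\varphi'\ge\frac12+\rho-R_1$. Consequently
$$I\preceq\nabla^2\Phi\preceq2R_1I.$$

As in [11], we make the objective a squared distance outside a ball. Fix a smooth $\phi$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$G_w=r\,\phi(\rho/R_0)\,b_w,\qquad F_w=\Phi+G_w.$$

**Lemma 7.** *For a suitable $C_0$ and every $w\in V^{2N}$:*

1. *$|G_w|\le Cr^2$, $\ \|\nabla G_w\|+\|\nabla^2G_w\|\le Cr$, and $\frac12I\preceq\nabla^2F_w\preceq CrI$.*
2. *$\|\nabla F_w\|\le Cr$ wherever $F_w<0$.*
3. *$\min F_w\le-3r^2/32$, while $F_w(x)\ge-r^2/16$ if $y_N(x)\ne w_{\le N}$.*

*Proof.* On $\{\rho\le2R_0\}$ we have $|b_w|\le1+4\rho\le9R_0$. The product rule gives
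$$\nabla^2G_w=r\phi\nabla^2b_w+\frac{r\phi'}{R_0}(d\rho\otimes db_w+db_w\otimes d\rho)+\frac{rb_w\phi''}{R_0^2}\,d\rho\otimes d\rho+\frac{rb_w\phi'}{R_0}\nabla^2\rho.$$
The first term is positive semidefinite. The others are supported in $R_0\le\rho\le2R_0$, where $0\preceq\nabla^2\rho\preceq\nabla^2\Phi/R_0$ and $\|\nabla^2\rho\|\le2$. Their sum is bounded below by $-C(r/R_0)\nabla^2\Phi$, with $C$ independent of $C_0$. Choose $C_0\ge2C$. This proves the lower Hessian bound. The upper bounds in (1) follow from the same estimates and Lemma 1.

If $F_w<0$, then $\rho\le2R_0$, which gives (2).

For (3), the minimizer of $b_w$ is $(\xi_w,\sqrt3\alpha\ell_{2N})$. Its distance from $o$ is at most $1+(2N+1)\Lambda\le r/4$, and its value is at most $-r/8$. Hence $\min F_w\le r^2/32-r^2/8$.

Now let $y_N(x)\ne w_{\le N}$. If $\rho\ge2R_0$, then $F_w(x)\ge0$. Otherwise $u\notin U_{w_{\le N}}$, so $|u-\xi_w|\ge\ell_N/2$. By (7) and (8),
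$$b_w(x)\ge-N\Lambda+\tfrac12\log\tfrac5{24}+c_0\ge-r/16.$$
Thus $F_w(x)\ge-r^2/16$. ∎

### C.2 Chaining blocks

Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals 1 on a neighborhood of $(-\infty,-3/32]$ and 0 on a neighborhood of $[-1/16,\infty)$. Given words $w^0,\dots,w^{T-1}\in V^{2N}$, abbreviate $F_t=F_{w^t}$ and $G_t=G_{w^t}$, and put
$$\Gamma_t=\gamma(F_t/r^2),\qquad\Pi_t(x)=\prod_{s<t}\Gamma_s(x_s).$$
On $\mathcal N^T$, multiply the metric of factor $t$ by $\lambda^{2t}$. Define
$$\mathcal F(x)=\sum_{t=0}^{T-1}\lambda^{2t}\big(\Phi(x_t)+\Pi_t(x)G_t(x_t)\big).$$
For $T=1$ this is $F_{w^0}$.

**Lemma 8.** *There are universal constants $\lambda\in(0,1/2]$ and $c_2,C_2>0$ such that*
$$\tfrac14I\preceq\nabla^2\mathcal F\preceq C_2rI,\qquad\mathcal F(o,\dots,o)-\min\mathcal F\le C_2r^2.$$
*Moreover, $\|\nabla\mathcal F(x)\|\ge c_2\lambda^{T-1}r$ unless $y_N(x_t)=w^t_{\le N}$ for every $t$.*

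*Proof.* Lemma 7 gives $\|\nabla\Gamma_t\|\le C/r$. Since
$$\nabla^2\Gamma_t=\gamma'\,\nabla^2F_t/r^2+\gamma''\,dF_t\otimes dF_t/r^4,$$
it also gives $\pm\nabla^2\Gamma_t\preceq Cr^{-2}\nabla^2F_t$.

Fix a tangent vector $X=(X_t)$, and write $|X_t|$ for the unscaled norms. Put
$$E_t=\big((1-\Pi_t)\nabla^2\Phi+\Pi_t\nabla^2F_t\big)[X_t,X_t],\qquad S_t=\sum_{s<t}\sqrt{E_s}.$$
Then $\frac12|X_t|^2\le E_t\le Cr|X_t|^2$ and $\Pi_t\nabla^2F_t[X_t,X_t]\le E_t$.

In the Hessian of $\Pi_t$, the coefficient of $\nabla^2\Gamma_s$ lies in $[0,\Pi_s]$. Hence
$$|d\Pi_t[X]|\le CS_t/r,\qquad|\nabla^2\Pi_t[X,X]|\le CS_t^2/r^2.$$
Together with the bounds on $G_t$, this gives
$$\Big|\nabla^2\mathcal F[X,X]-\sum_t\lambda^{2t}E_t\Big|\le C\sum_t\lambda^{2t}\big(S_t\sqrt{E_t}+S_t^2\big).$$
Since $\lambda^tS_t=\sum_{s<t}\lambda^{t-s}\cdot\lambda^s\sqrt{E_s}$, Young's convolution inequality yields
$$\sum_t\lambda^{2t}S_t^2\le\Big(\frac{\lambda}{1-\lambda}\Big)^2\sum_t\lambda^{2t}E_t.$$
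By Cauchy–Schwarz, for a small universal $\lambda$ the error above is at most $\frac12\sum_t\lambda^{2t}E_t$. This proves the Hessian bounds. The gap bound follows from $\Phi\ge0=\Phi(o)$ and $|G_t|\le Cr^2$.

Let $x_t^*$ minimize $F_t$. All gates equal 1 near $x^*=(x_t^*)$, so $x^*$ is stationary and hence minimizes $\mathcal F$.

Suppose $y_N(x_t)\ne w^t_{\le N}$. Along the geodesic from $x_t^*$ to $x_t$, the function $F_t$ rises by at least $r^2/32$ while it is still negative. By Lemma 7(2), this geodesic has unscaled length at least $cr$. Strong convexity gives $\|\nabla\mathcal F(x)\|\ge\mathrm d(x,x^*)/4\ge c\lambda^tr/4$. ∎

### C.3 Proof of Theorem 4

Put $\mu=1/(2\tau)$. Each use of (S) below has $Ak^2=4\mu$, so the scaled objective is $\mu$-strongly g-convex.

**Lower bound in (2).** Lemma 5 gives $c\sigma^2/\epsilon^2$ calls. Let $k=\min\{\sqrt K,L/\sigma\}$. If $\tau\epsilon k$ is below a universal constant, then $\tau\sigma^2k/\epsilon=O(\sigma^2/\epsilon^2)$ and we are done.

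Otherwise take $d=T=1$, a uniform $\omega\in\{\pm1\}^{2N}$, and the samples
$$\Phi+r\phi(\rho/R_0)\,b(\cdot;\pi).$$
Their mean is $F_\omega$. Only the two nodes of depth one contribute to the sum in (3) at $o$, so $|b(o;\pi)|\le C/\delta$. By (4), $|b(\cdot;\pi)|\le CR_0/\delta$ on $\{\rho\le2R_0\}$. The product rule now bounds the gradient error and the Hessian norm of every sample by $C_3r/\delta$, for a universal $C_3$.

Apply (S) with $A=4\mu/k^2$. Let $N$ be the least integer with $c_2Akr>\epsilon$. Since $\tau\epsilon k$ is large, we have $N\ge12$, $N\asymp\tau\epsilon k$ and $Akr\asymp\epsilon$. Set $\delta=C_3Akr/\sigma$. Then $\delta\asymp\epsilon/\sigma$, and $\delta\le1/6$ by hypothesis.

The gradient error is now at most $\sigma$, and every sample is $k\sigma$-smooth, where $k\sigma\le L$. The curvature is at least $-K$. The gap is at most $C_2Ar^2=O(\tau\epsilon^2)$, hence at most $\Delta$.

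The query $(i,y_{2N}(x))$ simulates the call $(i,x)$. By Lemma 8, an $\epsilon$-stationary point identifies $\omega_{\le N}$. Lemma 3 gives $\Omega(N/\delta^2)=\Omega(\tau\sigma^2k/\epsilon)$ calls.

**Lower bound in (1).** If $\epsilon\le c\sigma$, the two noise terms follow from part (2) with $K=L^2/\sigma^2$. Otherwise they are $O(\tau L)$. It remains to prove the logarithmic term.

Take $V$ as in Theorem 3 and use the noiseless objective $\mathcal F$. In each $w^t$, let the first $N$ symbols be uniform and the last $N$ be fixed. Let $\omega\in V^{NT}$ be the concatenation of the random parts.

Choose the largest $N$ with $4\mu C_2r\le L$, so that $N\asymp\tau L$. Apply (S) with $A=\Delta/(C_2r^2)$ and $k^2=4\mu/A$. The objective is $L$-smooth with gap at most $\Delta$. The gradient threshold of Lemma 8 becomes
$$2c_2\lambda^{T-1}\sqrt{\mu\Delta/C_2}.$$
Take the largest $T$ for which this exceeds $\epsilon$. Then $T\asymp\log(\Delta/(\tau\epsilon^2))$, and the dimension $(d+1)T$ is as stated.

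Associate with $x$ the concatenation of the words $y_N(x_t)$. Suppose that it first disagrees with $\omega$ at position $j$ of block $t$. By Lemma 7(3), $\Gamma_t$ vanishes near $x_t$, so no later word affects the answer. By (2), $G_t$ near $x_t$ is determined by $w^t_{\le j}$. The earlier words are fully revealed. Thus one query of Lemma 4 simulates the call.

An $\epsilon$-stationary point identifies $\omega$, so at least $NT/3-1$ rounds are needed.

**Upper bound in (1).** Let $\Delta_t=2^{-t}\Delta$. In stage $t$, apply Lemma 6 from the previous output, with $n=\lceil16\tau L\rceil$ and $\nu_t^2=\Delta_t/(4\tau)$. If the incoming expected gap is at most $\Delta_t$, the output satisfies $\mathbb E\|\nabla f\|^2\le\Delta_{t+1}/\tau$. By gradient domination, its expected gap is at most $\Delta_{t+1}$.

Stop at the first $T$ with $\Delta_T\le\tau\epsilon^2/3$, and apply Markov's inequality. The $\nu_t$ decrease geometrically to $\Theta(\epsilon)$, so the round counts of Lemma 6 sum to the stated bound.

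**Upper bound in (2).** If $\sigma\sqrt K\ge L$, use part (1) with $B=1$.

Otherwise, run the stages above until $\Delta_t\le\tau\sigma^2/10$. Each of them has $p=O(1)$, so this costs $\widetilde O(\tau L)$ calls. The gap is then at most $\tau\sigma^2$ with probability at least $9/10$.

For $j=\lfloor\log_2(\sigma/\epsilon)\rfloor,\dots,0$, run Algorithm 1 from the current point with accuracy $2^j\epsilon$, gap bound $4\tau(2^j\epsilon)^2$ and failure probability $1/(10(j+1)^2)$. By gradient domination, each successful run supplies the gap bound for the next. The total failure probability is below $1/3$.

Since $2^j\epsilon\sqrt K\le L$, Theorem 2 bounds the cost of run $j$ by
$$C(j+1)^4\left(\frac{\tau\sigma^2\sqrt K}{2^j\epsilon}+\tau L+\frac{\sigma^2\log^9(\tau L)}{4^j\epsilon^2}\right).$$
Summing over $j$ completes the proof. ∎
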